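\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\code}{\mathrm{code}}

\title{Privacy Violations That Can Be Proved but Not Exploited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A successful audit of differential privacy usually ends with an attack: two neighbouring databases and a rule that tells their outputs apart. We show that \emph{an efficient audit can succeed where no efficient attack exists}. We construct an algorithm on $N$-record databases and a polynomial-time tester that, with four queries, refutes $(\Omega(N),0.3)$-differential privacy. Yet no attack with $2^{\Omega(N)}$ queries and bits of advice violates $(0.01,2^{-\Omega(N)})$-differential privacy on any pair of neighbours. This result is unconditional, and the tester's bound on false rejections holds for every private algorithm. Under the decisional Diffie--Hellman assumption we give a second algorithm, which runs in polynomial time, is refuted by a single run, and resists efficient attackers who have its source code. This separates the indistinguishability-based and simulation-based definitions of computational differential privacy when databases are chosen efficiently. Both separations need a large supply of databases: on a domain of polynomial size, every audit yields an attack of almost the same strength.
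\end{abstract}

\section{Introduction}

Differential privacy (DP) is increasingly a claim that organisations make about their software, and a large body of work audits such claims by running that software \cite{Ding,JUO,SNJ,Kong,Kutta}. Most audits have the same shape. The auditor looks for neighbouring databases and a rule that guesses, from one output, which of them was used. If the rule succeeds too often, the claim is refuted. Better auditing has therefore largely meant better attacks. Is this forced? If an algorithm can be efficiently shown to violate its guarantee, must there be an efficient attack on it?

Gilbert and McMillan \cite{GM} formulated black-box verification of DP as property testing, and their main message is that testing privacy entails the ability to break it. They prove that if a tester with $r$ queries per database exists, then every algorithm that is far from private has two neighbouring databases that can be told apart. Their distinguisher receives a complete description of the algorithm and $r$ outputs on the secret database. DP is a promise about one output, so their theorem leaves our question open.

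A tester that rejects \emph{every} far-from-private algorithm needs a number of queries nearly linear in the size of the output space \cite{GM,LO}. Practical audits drop that requirement and keep the protection against false accusation. We do the same.

\begin{mydef}[Auditor]
An $(\epsilon,\delta)$-\emph{auditor} is a procedure with query access to an algorithm that REJECTS every $(\epsilon,\delta)$-differentially private algorithm with probability at most $1/3$. It \emph{convicts} $\A$ if it REJECTS $\A$ with probability at least $2/3$.
\end{mydef}

We show that convicted algorithms need not be attackable. In the \emph{no information} setting, where the algorithm is a black box, the gap is exponential and needs no assumption (Theorem~\ref{thm:bb}). The attacker may be handed the worst pair of neighbours and exponentially many bits of advice about the algorithm. In the \emph{full information} setting, where the code is public, one run suffices to convict an algorithm that no efficient attacker can break, under the decisional Diffie--Hellman (DDH) assumption (Theorem~\ref{thm:ddh}). In both cases the auditor refutes an almost vacuous guarantee, while attackers cannot violate a very strong one. Table~\ref{tab} gives the parameters.

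\begin{table}[t]
\caption{What a conviction implies. Here $N$ is the number of records and $\lambda$ is a security parameter.}
\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\toprule
Setting & Queries & Guarantee refuted & Attacks\\
\midrule
$K$ databases [Thm.~\ref{thm:few}] & $r$ & $(\epsilon,\delta)$ & cost $\mathrm{poly}(r,K,e^\epsilon/\alpha)$ violates $(\epsilon,\delta-\alpha)$\\
No information [Thm.~\ref{thm:bb}] & $4$ & $(\lambda,0.3)$ & size $2^\lambda$ cannot violate $(O(\sqrt{\lambda/N}),2^{-\lambda})$\\
Full information, DDH [Thm.~\ref{thm:ddh}] & $1$ & $(\lambda/2,0.3)$ & poly.\ time cannot violate $(\omega(\log\lambda)/N,\mathrm{negl})$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The two constructions share one idea. The algorithm publishes a locked copy of its input. The auditor supplies random data $x$ and asks for evidence that the locked copy is close to $x$. Such evidence refutes DP, because the output then determines most of $x$. It tells an attacker little, because closeness survives the change of one record. The difficulty is that a stateless algorithm will answer the same question about any $x'$, so an attacker can move $x'$ to the boundary of ``close''. We prevent this by placing a hash of $x$ in every record and giving evidence only for strings with that hash. The hash leaves $x$ with plenty of entropy, which is all the auditor needs, and leaves the attacker almost no choice of question.

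Our algorithms are built for the purpose, and we do not claim that natural ones behave this way. They show that no general argument can turn audits into attacks, and that attack-based auditing misses violations that other efficient audits catch. Two cases remain open. One is an auditor whose only randomness is a database of independent records. The other is a public-code separation from standard assumptions that also covers pairs of neighbours that are infeasible to find.

After fixing the model in Section~\ref{sec:back}, we prove the following.
\begin{itemize}
\item With few databases, every audit yields an attack (Section~\ref{sec:few}).
\item In general, auditing a black box can be exponentially easier than attacking it (Section~\ref{sec:bb}).
\item Under DDH, a one-run audit can convict a public algorithm that has no efficient attack (Section~\ref{sec:ddh}).
\end{itemize}

\section{Background and Problem Formulation}\label{sec:back}

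A database is a tuple $D\in\Omega^N$ of records. Two databases are \emph{neighbours} if they differ in at most one position. An algorithm $\A$ is a collection of distributions $\{P_D\}$, and each query $D$ returns an independent sample from $P_D$. We write $\dist$ for Hamming distance.

\subsection{Privacy Definitions}

\begin{mydef}
$\A$ is $(\epsilon,\delta)$-\emph{approximately differentially private (aDP)} if $P_D(E)\le e^\epsilon P_{D'}(E)+\delta$ for all neighbours $D,D'$ and all events $E$.
\end{mydef}

This property is preserved by post-processing, and the parameters add when independent outputs are released together.

Both constructions begin by privately reading a \emph{header} shared by almost all records, using a form of propose-test-release \cite{DL}. Suppose that each record, according to its position and content, \emph{supports} at most one header. Let $d$ be even with $2d+1<N$. The $\epsilon$-\emph{gate} draws $Z\in\{0,\dots,d\}$ with $\PP(Z=j)\propto e^{-\epsilon|j-d/2|}$. It returns the header supported by at least $N-Z$ records, or $\bot$ if there is none.

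\begin{lem}\label{lem:gate}
The $\epsilon$-gate is $(\epsilon,e^{-\epsilon d/2})$-aDP. It always returns a header that all records support. On any pair of neighbours, at most one header can be returned.
\end{lem}

\begin{proof}
If $h$ can be returned on $D$ and $h'$ on a neighbour $D'$, then at least $N-d$ records of $D$ support $h$ and at least $N-d-1$ support $h'$. Hence $h=h'$. The number $u$ of records not supporting $h$ changes by at most one between neighbours. Adjacent masses of $Z$ are within a factor $e^\epsilon$, so
\[\PP(Z\ge u)\le e^\epsilon\PP(Z\ge u+1)+\PP(Z=d),\qquad \PP(Z\le u)\le e^\epsilon\PP(Z\le u-1)+\PP(Z=0).\]
Both end masses are at most $e^{-\epsilon d/2}$. Finally, $Z\ge0$ gives the second claim.
\end{proof}

Throughout, $\kappa\in(0,1)$ is a constant and $d=2\lfloor\kappa N/16\rfloor$.

\subsection{Problem Formulation}

\begin{mydef}[Attack]
An \emph{attack} on $\A$ consists of neighbours $D,D'$ and a randomised rule $\phi$. The rule receives one output, may query $\A$ on databases of its choice, and returns a bit. Its \emph{violation} is
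\[\viol_\epsilon=\PP\big(\phi(\A(D))=1\big)-e^\epsilon\,\PP\big(\phi(\A(D'))=1\big).\]
The attack has \emph{size} $q$ if $\phi$ is a program of at most $q$ bits that makes at most $q$ queries.
\end{mydef}

An algorithm is $(\epsilon,\delta)$-aDP exactly when every attack has $\viol_\epsilon\le\delta$. A bound on size does not restrict running time, and $D$, $D'$ and $\phi$ may depend on $\A$ arbitrarily.

When $\A$ has a short public description, only computation can limit an attacker. An \emph{efficient attacker} is a polynomial-time procedure that reads the description and outputs $D$, $D'$ and a circuit $\phi$. We bound its expected violation. Averaging hides nothing here: the attacker can estimate its own violation $V$ by some $\hat V$ and switch to $\phi\equiv0$ unless $\hat V>0$, which earns at least $\max\{V,0\}-|\hat V-V|$.

\subsection{Related Work}

Liu and Oh \cite{LO} give minimax rates for estimating aDP parameters on a fixed pair of databases. Many auditors work on such a pair, using events, classifiers or divergence estimates \cite{Ding,JUO,Kong,Kutta}. Others randomise many records in one run and guess them \cite{SNJ}. Keinan, Shenfeld and Ligett \cite{KSL} study the limits of the latter method, and Haghifam, Smith and Ullman \cite{HSU} study the reference data that membership inference needs. We compare attacks with arbitrary auditors.

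Mironov, Pandey, Reingold and Vadhan \cite{MPRV} defined computational DP in two ways. IND-CDP says that no efficient attack succeeds. SIM-CDP says that the algorithm is indistinguishable from a private one. Using the dense model theorem, they showed that the two agree on each pair of neighbours separately, and asked whether they agree globally. Bun, Chen and Vadhan \cite{BCV} gave a task that is feasible under computational DP and infeasible for \emph{efficient} private algorithms. Inefficient private algorithms solve their task, so it does not give an auditor.

The closest work is by Ghazi, Ilango, Kamath, Kumar and Manurangsi \cite{GIKKM}. They give a task that an IND-CDP algorithm solves and that no private algorithm solves, for constant $\epsilon$ and small inverse-polynomial $\delta$. They assume differing-inputs obfuscation, keyless collision-resistant hashing and non-interactive witness-indistinguishable proofs. Their hard databases are preimages of one fixed hash value, which an efficient auditor cannot sample. Our hard databases are efficiently sampled, we refute large $\epsilon$ and constant $\delta$, and we assume either nothing or DDH. In one respect their result is stronger: it has public code and covers all pairs of neighbours, whereas each of our theorems has only one of these features.

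Several ingredients are borrowed. From \cite{GIKKM} we take the idea of masking a closeness test with a randomised-response test and using a hash to limit the points on which it is evaluated. Entropy that is present but computationally unreachable is the theme of \cite{HRVW}. Section~\ref{sec:ddh} follows \cite{BCV} in privately checking that many records hold witnesses and then hiding which ones do. It uses the projective hash of Cramer and Shoup \cite{CS}, and limits the number of lossy positions with an encrypted polynomial, as in \cite{HLOV}.

\section{Restriction to Few Databases}\label{sec:few}

We first explain why the gap cannot be seen in the two database setting of \cite{GM}, or on any small domain.

\begin{thm}\label{thm:few}
Let the domain consist of $K$ known databases with any neighbour relation, and let $\alpha\in(0,1)$. Suppose an $(\epsilon,\delta)$-auditor $T$ with $r$ queries convicts $\A$. Then, using $\mathrm{poly}(r,K,e^\epsilon/\alpha)$ queries, calls to $T$ and arithmetic operations, one can find with probability at least $2/3$ an attack with $\viol_\epsilon>\delta-\alpha$. Its rule can be evaluated at the same cost, without queries.
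\end{thm}

The proof adapts the hybrid and boosting arguments behind the dense model theorem \cite{MPRV,VZ} and the reduction from learning to refutation \cite{KL}. We include it to mark the boundary of our separations.

\begin{proof}
Let $B$ be a uniform database and $Y\sim P_B$. A \emph{predictor} $\pi$ gives a distribution $\pi(\cdot|y)$ on databases for each output $y$. Call $(Y,B)$ a real sample and $(Y,B')$, with $B'\sim\pi(\cdot|Y)$, a simulated sample. For neighbours $D,D'$ let $E_{D,D'}=\{y:\pi(D|y)>e^\epsilon\pi(D'|y)\}$. Call $\pi$ \emph{good} if one of these events has violation above $\delta-\alpha/2$ on its pair.

Suppose $\pi$ is not good. Let $\mathcal E$ consist of these events and the whole output space. Put $\xi=\alpha/(4+4e^\epsilon)$ and $q_D(E)=K\,\PP(Y\in E,B'=D)$. There are two cases.
\begin{enumerate}
\item Some $D$ and $E\in\mathcal E$ have $|q_D(E)-P_D(E)|>\xi$.
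\item None do. Since $E_{D,D'}$ maximises $q_D(E)-e^\epsilon q_{D'}(E)$, this difference is at most $\delta-\alpha/4$ for every event. Normalising $q_D$ changes its values by at most $\xi$. So the laws of $Y$ given $B'=D$ form an $(\epsilon,\delta)$-aDP algorithm.
\end{enumerate}
Define a test $F$ on $m$ samples that outputs $1$ when three conditions hold: each database occurs at least $r$ times; $T$ REJECTS when its queries are answered from the samples; and for all $D$ and $E\in\mathcal E$, the frequency of $E\times\{D\}$ is within $\xi/2K$ of its frequency in $m$ fresh real samples. By Hoeffding's inequality, for some $m=\mathrm{poly}(r,K,1/\xi)$ we have $\E F\ge1/2$ on real samples and, in both cases, $\E F\le1/3$ on simulated samples.

Choose $i\in[m]$ uniformly. Draw and store $i-1$ real samples, $m-i$ simulated samples and the randomness of $F$. Let $\psi(y,D)$ be the value of $F$ with $(y,D)$ inserted at position $i$. Telescoping gives $\E[\psi(Y,B)-\psi(Y,B')]\ge1/6m$. Replace $\pi$ by the predictor proportional to $\pi e^{\eta\psi}$, where $\eta=1/12m$. By Hoeffding's lemma, the loss $-\E\ln\pi(B|Y)$ falls in expectation by at least $\eta/6m-\eta^2=1/(144m^2)$.

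The loss is non-negative and equals $\ln K$ for the uniform predictor. Starting there, the expected number of updates before the first good predictor is at most $144m^2\ln K$. Run ten times as many, estimate the violation of every event encountered to within $\alpha/4$ with overall confidence $0.9$, and return the best. Each $\psi$ costs one call to $T$ on stored samples, so all predictors can be evaluated at polynomial cost.
\end{proof}

\section{No Information Setting}\label{sec:bb}

With many databases the conclusion of Theorem~\ref{thm:few} fails, even for four queries.

\begin{thm}[Unconditional separation]\label{thm:bb}
For every $\kappa\in(0,1)$ there is a constant $C$ with the following property. Let $N,\lambda$ be positive integers with $\log_2N\le\lambda\le N/C^2$, and let $\epsilon_0=C\sqrt{\lambda/N}$. There are a four-query tester $T$ running in time $\mathrm{poly}(N)$ and an algorithm $\A$ on $N$-record databases, with records and outputs of $O(\lambda N)$ bits, such that:
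\begin{enumerate}
\item For all $\epsilon\le\lambda$ and all $\delta$, $T$ REJECTS every $(\epsilon,\delta)$-aDP algorithm with probability at most $\delta+\kappa$.
\item $T$ REJECTS $\A$ with probability at least $1-2^{-\lambda}$.
\item Every attack on $\A$ of size $2^\lambda$ has $\viol_{\epsilon_0}\le2^{-\lambda}$.
\end{enumerate}
\end{thm}

Taking $\kappa=1/30$ and $\lambda$ a small multiple of $N$ gives the statement in the abstract. With smaller $\kappa$ and a constant number of repetitions, $0.3$ can be replaced by any constant below $1$.

\subsection{The Tester}

Set
\[\ell=20\lambda,\qquad m=4\ell,\qquad W=\{0,1\}^m,\qquad c=N+md+\ell,\qquad \eta=\epsilon_0/5 .\]
Taking $C$ large forces $N$ and $\lambda$ to be large, and ensures
\begin{equation}\label{eq:par}
e^{-\epsilon_0d/4}\le2^{-\ell},\qquad e^{-\eta^2d^2/8N}\le2^{-\ell},\qquad 2c/m\le\kappa N/2 .
\end{equation}
A record is a header together with a value in $W$, and it supports its own header. The headers are the commands
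\[\mathsf{HASH}(x),\qquad \mathsf{RUN}(h),\qquad \mathsf{ENC}(y,x),\qquad \mathsf{DEC}(y,e),\]
where $x\in W^N$, $h\in\{0,1\}^\ell$, $e\in\{0,1\}^c$ and $y\in\{0,1\}^\ell\times\{0,1\}^{mN+2\ell}$. To \emph{send} a command is to query the database in which every record has that header and the value $0$. The tester replaces any malformed answer by the zero string of the expected length.

\begin{algorithm}[h]
\caption{Four-query Auditor}\label{alg:four}
\begin{algorithmic}
\STATE Sample $x\in W^N$ uniformly.
\STATE Send $\mathsf{HASH}(x)$ and receive $h$.
\STATE Query the database whose $i$th record is $(\mathsf{RUN}(h),x_i)$ and receive $y$.
\STATE Send $\mathsf{ENC}(y,x)$ and receive $e$.
\STATE Send $\mathsf{DEC}(y,e)$ and receive $x'\in W^N$.
\STATE {\bfseries Output:} REJECT if $x'=x$, and ACCEPT otherwise.
\end{algorithmic}
\end{algorithm}

The string $e$ is much shorter than $x$, so recovering $x$ from $(y,e)$ shows that $y$ carries most of it. The tester does not rely on the algorithm to interpret the commands in any particular way.

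\begin{lem}\label{lem:valid}
If $\B$ is $(\epsilon,\delta)$-aDP and $\epsilon\le\lambda$, then Algorithm~\ref{alg:four} REJECTS $\B$ with probability at most $\delta+\kappa$.
\end{lem}

\begin{proof}
The law of the last answer depends only on $(y,e)$. Sample it in advance for every $(y,e)$, independently of everything else, and condition on the results. For each $y$ this gives a set $L_y\subseteq W^N$ of at most $2^c$ answers. Rejection implies $x\in L_y$.

Let $n_y(u)$ be the number of strings in $L_y$ with prefix $u$, and define
\[\Lambda(y,u)=\{w\in W:\ n_y(uw)\ge2^{-m/2}n_y(u)>0\}.\]
Then $|\Lambda(y,u)|\le2^{m/2}$. If $x\in L_y$, the ratios $n_y(x_{\le i})/n_y(x_{<i})$ are at most $1$ and have product $1/|L_y|\ge2^{-c}$. So at most $2c/m\le\kappa N/2$ of them are below $2^{-m/2}$, and
\begin{equation}\label{eq:list}
(1-\kappa/2)\,\PP(\text{REJECT})\le\frac1N\sum_{i=1}^N\PP\big(x_i\in\Lambda(y,x_{<i})\big).
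\end{equation}
Fix $i$. For each $h'\in\{0,1\}^\ell$, let $y_{h'}$ be an output of $\B$ on the second query's database with $h$ replaced by $h'$ and $x_i$ replaced by $0$. Conditioning on $(x,h)$ and applying privacy gives
\[\PP\big(x_i\in\Lambda(y,x_{<i})\big)\le\delta+e^\epsilon\,\PP\big(x_i\in\Lambda(y_h,x_{<i})\big).\]
For fixed $h'$, the pair $(y_{h'},x_{<i})$ is independent of $x_i$. By a union bound over $h'$, the last probability is at most $2^\ell2^{-m/2}=2^{-\ell}$. Now \eqref{eq:list} gives $\PP(\text{REJECT})\le\delta+e^\lambda2^{-\ell}+\kappa/2\le\delta+\kappa$.
\end{proof}

\subsection{The Algorithm}

We build $\A$ from random tables, which are fixed at the end of the proof. A \emph{sketch} of $z\in W^N$ is a tuple $f=(f_1,\dots,f_N)$ of functions $W\to\{\pm1\}$ with independent entries, where $f_i(z_i)$ has mean $\eta$ and all other entries have mean $0$. We say that $x$ \emph{passes} $f$ if $\sum_if_i(x_i)\ge\eta(N-d/2)$. Sketches have two properties.
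\begin{itemize}
\item[(S1)] The map $z\mapsto f$ is $(\epsilon_0/2,0)$-aDP. Indeed, $f$ has density $\prod_i(1+\eta f_i(z_i))$ with respect to the uniform law, and $(1+\eta)/(1-\eta)\le e^{\epsilon_0/2}$.
\item[(S2)] The string $z$ fails with probability at most $2^{-\ell}$. Any fixed $x$ with $\dist(x,z)>d$ passes with probability at most $2^{-\ell}$. Each event needs a deviation of $\eta d/2$ from the mean, so this follows from Hoeffding's inequality and \eqref{eq:par}.
\end{itemize}
Let $H:W^N\to\{0,1\}^\ell$ be a uniformly random function. For each \emph{nonce} $\nu\in\{0,1\}^\ell$, independently draw a table $\Theta_\nu$ with the following independent entries:
\begin{itemize}
\item for each $(h,z)\in\{0,1\}^\ell\times W^N$, a uniform $\tg_\nu(h,z)\in\{0,1\}^{mN+2\ell}$ and a sketch $f_\nu^{h,z}$ of $z$;
\item for each $x\in W^N$, a uniform $\code_\nu(x)\in\{0,1\}^c$.
\end{itemize}
Write $\Theta$ for the collection of all these tables. In Algorithm~\ref{alg:box}, ``first'' refers to lexicographic order, and any failed search or check gives the output $\bot$.

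\begin{algorithm}[h]
\caption{The Black Box $\A$}\label{alg:box}
\begin{algorithmic}
\STATE {\bfseries Input:} A database whose records have values $z=(z_1,\dots,z_N)$.
\STATE Run the $(\epsilon_0/2)$-gate. If it returns $\bot$, output $\bot$. Otherwise execute the returned command.
\STATE $\mathsf{HASH}(x)$: output $H(x)$.
\STATE $\mathsf{RUN}(h)$: draw a uniform nonce $\nu$ and output $(\nu,\tg_\nu(h,z))$.
\STATE $\mathsf{ENC}((\nu,t),x)$: find the first $(h',z')$ with $\tg_\nu(h',z')=t$. Check that $H(x)=h'$, that $\dist(x,z')\le d$ and that $x$ passes $f_\nu^{h',z'}$. Output $\code_\nu(x)$.
\STATE $\mathsf{DEC}((\nu,t),e)$: find the first $(h',z')$ with $\tg_\nu(h',z')=t$. Output the first $x$ with $\dist(x,z')\le d$ and $\code_\nu(x)=e$.
\end{algorithmic}
\end{algorithm}

Each query reads at most one table $\Theta_\nu$ and evaluates $H$ at most once. There are $2^{mN+\ell}$ pairs $(h,z)$, and a Hamming ball of radius $d$ has at most $2^{N+md}$ points. These numbers are a $2^{-\ell}$ fraction of the numbers of tags and of codes, respectively.

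\begin{lem}\label{lem:convict}
On average over $(H,\Theta)$, Algorithm~\ref{alg:four} ACCEPTS $\A$ with probability at most $3\cdot2^{-\ell}$.
\end{lem}

\begin{proof}
All four headers pass the gate, and $y=(\nu,\tg_\nu(h,x))$ with $h=H(x)$. The last answer is $x$ unless another pair has the same tag, or $x$ fails its own sketch, or another point within distance $d$ has the same code. Each of these has probability at most $2^{-\ell}$.
\end{proof}

\subsection{Unbreakability}

The distance check in $\mathsf{ENC}$ is what makes a short code possible, and it is also what could expose a record. We show that an attacker almost never sees it fail on its own: the few usable strings that are far from the data already fail the sketch.

\begin{lem}\label{lem:secure}
On average over $(H,\Theta)$, the largest value of $\viol_{\epsilon_0}$ among attacks of size $q=2^\lambda$ is $O(2^{-3\lambda})$.
\end{lem}

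\begin{proof}
Let $a=(D,D',\phi)$ be a maximising attack, viewed as a function of $(H,\Theta)$. A database has $O(\lambda N^2)$ bits and $N\le2^\lambda$, so $a$ takes at most $2^s$ values, where $s=2^{3\lambda}$.

In the experiment \textsc{Real}, we run $\A$ on $D$ and give the output, called the challenge, to $\phi$. The challenge nonce $\nu^*$ is drawn at the start, whether or not it is used. Let $z$ be the vector of values of $D$. We modify this experiment twice. Steps 1 to 3 apply equally with $D'$ in place of $D$.

\medskip\noindent\emph{Step 1: the advice says little about the challenge table.}
In \textsc{Fresh}, the attack $a$ is computed from the original tables, and then $\Theta_{\nu^*}$ is replaced by an independent copy for the whole experiment.

Let $J$ be a uniform set of $2^{\ell/2}$ nonces containing $\nu^*$. Given $\nu^*$, it is independent of either experiment. So $\phi$'s queries read a table in $J\setminus\{\nu^*\}$ with probability at most $q2^{-\ell/2}$. Abort both experiments just before such a read. They are then the same randomised function of $J$, $\nu^*$, $H$, $\Theta_{J^c}$, $a$ and the table used at $\nu^*$. The tables are independent, so their mutual informations with $a$, in bits, satisfy
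\[\sum_{\nu\in J}I(\Theta_\nu;a\mid H,\Theta_{J^c})\le s\]
for each $J$. Since $\nu^*$ is uniform in $J$, Pinsker's inequality bounds the total variation distance between the two lists of arguments by $\sqrt{s2^{-\ell/2}}$. The probabilities that $\phi$ returns $1$ in \textsc{Real} and \textsc{Fresh} therefore differ by at most $2q2^{-\ell/2}+\sqrt{s2^{-\ell/2}}=O(2^{-3\lambda})$.

\medskip\noindent\emph{Step 2: an ideal experiment.}
\textsc{Ideal} is the same as \textsc{Fresh} unless the gate in the challenge returns $\mathsf{RUN}(h)$. In that case, draw a sketch $f$ of $z$, a uniform tag $t^*$ and a uniform function $\code$. Give $\phi$ the challenge $y^*=(\nu^*,t^*)$. Execute its commands as usual, with these exceptions.
\begin{itemize}
\item A $\mathsf{RUN}$ that draws $\nu^*$ returns $\bot$. So does an $\mathsf{ENC}$ or $\mathsf{DEC}$ on $(\nu^*,t)$ with $t\ne t^*$.
\item $\mathsf{ENC}(y^*,x)$ returns $\code(x)$ if $H(x)=h$ and $x$ passes $f$, and we then call $x$ \emph{encoded}. Otherwise it returns $\bot$.
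\item $\mathsf{DEC}(y^*,e)$ returns the first already encoded $x$ with $\code(x)=e$, or $\bot$ if there is none.
\end{itemize}
Couple the experiments by taking $f$, $t^*$ and $\code$ from the fresh table, with $f$ and $t^*$ the entries at $(h,z)$. They agree unless one of the following happens in \textsc{Ideal}.
\begin{enumerate}
\item[(i)] A $\mathsf{RUN}$ query of $\phi$ draws $\nu^*$.
\item[(ii)] The tag $t^*$, or a tag that $\phi$ submits with $\nu^*$, equals the fresh tag of some pair other than $(h,z)$.
\item[(iii)] At a query $\mathsf{DEC}(y^*,e)$, some not yet encoded $x$ with $\dist(x,z)\le d$ has $\code(x)=e$.
\item[(iv)] Some $x$ with $\dist(x,z)>d$ is encoded.
\end{enumerate}
Event (i) has probability at most $q2^{-\ell}$. \textsc{Ideal} never reads the tags of other pairs in the fresh table, and it reads $\code(x)$ only once $x$ is encoded. By the counts following Algorithm~\ref{alg:box}, (ii) and (iii) have probabilities at most $(q+1)2^{-\ell}$ and $q2^{-\ell}$.

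\medskip\noindent\emph{Step 3: distant strings are not encoded.}
The gate can return only one header on $D$, so $a$ determines $h$. (If that header is not a $\mathsf{RUN}$, or there is none, (iv) cannot occur and we set $h=0$.) Run $M=2^{6\lambda}$ copies of \textsc{Ideal} that are independent given $(H,\Theta)$. Together they evaluate $H$ at most $M(q+1)\le2^{\ell-1}$ times.

Suppose first that the attack is fixed in advance. Each new evaluation of $H$ then equals $h$ with probability $2^{-\ell}$. So the copies find $j$ distinct preimages of $h$ with probability at most $(M(q+1)2^{-\ell})^j\le2^{-j}$. Take $j=s+\ell$ and a union bound over the $2^s$ attacks. For the actual attack $a$, the copies find fewer than $s+\ell$ preimages, except with probability $2^{-\ell}$.

Call a copy \emph{novel} if it evaluates $H$ at a preimage of $h$ that no other copy evaluates. There are no more novel copies than preimages found. By symmetry, the first copy is novel with probability at most $(s+\ell)/M+2^{-\ell}$.

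If (iv) occurs in the first copy and that copy is not novel, then some point evaluated by another copy is farther than $d$ from $z$ and passes the first copy's sketch. Given $(H,\Theta)$, those points are independent of that sketch. By (S2) this has probability at most $M(q+1)2^{-\ell}$. Hence
\[\PP(\text{iv})\le\frac{s+\ell}{M}+2^{-\ell}+M(q+1)2^{-\ell}=O(2^{-3\lambda}).\]

\medskip\noindent\emph{Step 4: the ideal experiment is private.}
Fix $(H,\Theta)$, and hence $a$. \textsc{Ideal} uses the challenge database only through the gate's output and an independent sketch of its values. By Lemma~\ref{lem:gate}, (S1) and \eqref{eq:par}, this pair is $(\epsilon_0,2^{-\ell})$-aDP. So the violation measured in \textsc{Ideal} is at most $2^{-\ell}$. Averaging over the tables and applying Steps 1 to 3 to both $D$ and $D'$ gives
\[\E[\viol_{\epsilon_0}]\le2^{-\ell}+(1+e^{\epsilon_0})\,O(2^{-3\lambda})=O(2^{-3\lambda}).\qedhere\]
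\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bb}]
Part 1 is Lemma~\ref{lem:valid}. The maximum in Lemma~\ref{lem:secure} is non-negative, since $\phi\equiv0$ is allowed. Markov's inequality, applied to Lemmas~\ref{lem:convict} and~\ref{lem:secure}, shows that parts 2 and 3 both hold with probability $1-O(2^{-2\lambda})$ over $(H,\Theta)$. Fix any such tables.
\end{proof}

\section{Full Information Setting}\label{sec:ddh}

The algorithm above has exponentially large hidden tables. We now give one that is efficient and keeps no secret, and whose output carries its own evidence, so that one run suffices.

Let $G$ be a group of prime order $p\ge2^\lambda$ with generator $g$, drawn from a family with efficient operations and membership testing. Logarithms of group elements are to base $g$. The DDH assumption says that $(g^x,g^y,g^{xy})$ and $(g^x,g^y,g^z)$ are computationally indistinguishable for uniform $x,y,z\in\mathbb Z_p$. We use two standard consequences for a uniform $k\in G$. First, no efficient procedure computes $\log k$ with non-negligible probability. Second, ElGamal encryption is secure \cite{TY}: no efficient procedure can, given $k$, choose two exponents and then tell with non-negligible advantage which of them is the $\beta$ in $(g^\rho,k^\rho g^\beta)$, for uniform $\rho$.

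\begin{thm}[One-run separation]\label{thm:ddh}
Fix $\kappa\in(0,1)$. Let $N\le\mathrm{poly}(\lambda)$ and $\epsilon_0\le1$ be efficiently computable functions of $\lambda$ with $\epsilon_0N/\ln\lambda\to\infty$. There are a polynomial-time algorithm $\A_k$ and a polynomial-time one-query tester $T_k$, both determined by a public $k\in G$, such that for large $\lambda$:
\begin{enumerate}
\item For all $k$, all $\epsilon\le\lambda/2$ and all $\delta$, $T_k$ REJECTS every $(\epsilon,\delta)$-aDP algorithm with probability at most $\delta+\kappa$.
\item For all $k$, $T_k$ always REJECTS $\A_k$.
\item If DDH holds and $k$ is uniform, then $\E[\viol_{\epsilon_0}]$ is at most negligible for every efficient attacker on $\A_k$.
\end{enumerate}
\end{thm}

Part 3 says that $\A_k$ is IND-CDP against adversaries that choose their databases efficiently after seeing $k$. By parts 1 and 2, $T_k$ is an adversary of the same kind, and it distinguishes $\A_k$ from every private algorithm with advantage at least $1-\delta-\kappa$. So $\A_k$ is not SIM-CDP in this model, even with inefficient simulators. The restriction to efficiently chosen databases matters: attackable pairs exist, but finding one reveals $\log k$.

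The bound on $\epsilon_0$ is optimal up to the factor $\omega(\ln\lambda)$. An auditor must usually accept the private algorithm that runs $\A_k$ on a fixed database regardless of its input. Moving from a one-run auditor's database to that fixed database one record at a time gives an efficient attack with expected $\viol_0\ge1/3N$. That attack has expected $\viol_{1/7N}\ge1/6N$.

We now describe the construction. A record is a triple $(h,a,b)$ with header $h=(h_1,\dots,h_N)\in G^N$ and $a,b\in\mathbb Z_p$. In position $i$, it supports $h$ if $g^ak^b=h_i$, and otherwise supports nothing. We regard $1,\dots,N$ as distinct non-zero elements of $\mathbb Z_p$. Given group elements $(u_j,v_j)_{0\le j<d}$, define
\begin{equation}\label{eq:UV}
U_i=\prod_{j<d}u_j^{\,i^j},\qquad V_i=g^{\,i^d}\prod_{j<d}v_j^{\,i^j}.
\end{equation}
For a polynomial $F$ over $\mathbb Z_p$, we write $F_j$ for its coefficient of $X^j$. The gate's threshold can be sampled in polynomial time with negligible error, which we ignore.

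\begin{algorithm}[h]
\caption{The Public Algorithm $\A_k$}\label{alg:pub}
\begin{algorithmic}
\STATE {\bfseries Input:} A database whose $i$th record has exponents $(a_i,b_i)$.
\STATE Run the $\epsilon_0$-gate. If it returns $\bot$, output $\bot$. Otherwise let $h$ be the header.
\STATE Let $J$ be the set of positions that do not support $h$, and $F(X)=X^{d-|J|}\prod_{j\in J}(X-j)$.
\STATE Draw a uniform polynomial $R$ of degree less than $d$.
\STATE Set $u_j=g^{R_j}$ and $v_j=k^{R_j}g^{F_j}$ for $0\le j<d$.
\STATE Set $t_i=U_i^{a_i}V_i^{b_i}$ for $i\notin J$, and $t_i=h_i^{R(i)}$ for $i\in J$.
\STATE {\bfseries Output:} $(u,v,t)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{One-run Auditor $T_k$}
\begin{algorithmic}
\STATE Sample $a_i,b_i\in\mathbb Z_p$ uniformly and set $h_i=g^{a_i}k^{b_i}$ for each $i\in[N]$.
\STATE Query the database whose $i$th record is $(h,a_i,b_i)$.
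\STATE {\bfseries Output:} REJECT if the answer is a well-formed $(u,v,t)$ with $t_i=U_i^{a_i}V_i^{b_i}$ for all $i$, and ACCEPT otherwise.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:pub} we have $U_i=g^{R(i)}$ and $V_i=k^{R(i)}g^{F(i)}$. So whenever $g^ak^b=h_i$,
\begin{equation}\label{eq:proj}
U_i^aV_i^b=h_i^{R(i)}g^{\,bF(i)}.
\end{equation}
At a root of $F$ the algorithm can produce the expected $t_i$ without the record. Elsewhere $t_i$ determines the record. A monic polynomial has few roots, and the encryption hides where they are.

\begin{proof}[Proof of Theorem~\ref{thm:ddh}]
Part 2 holds because every record of the auditor's database supports $h$.

For part 1, let $\B$ be $(\epsilon,\delta)$-aDP and let $\tau=\log k$. For any well-formed output $y=(u,v,t)$, put
\[F_y(X)=X^d+\sum_{j<d}(\log v_j-\tau\log u_j)X^j,\qquad \hat b_i(y,h)=\frac{\log t_i-\log U_i\cdot\log h_i}{F_y(i)}.\]
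Set $\hat b_i=\bot$ if $y$ is malformed or $F_y(i)=0$. By \eqref{eq:UV}, $\log V_i=\tau\log U_i+F_y(i)$. If the auditor REJECTS, then for every $i$,
\[\log t_i=(a_i+\tau b_i)\log U_i+b_iF_y(i)=\log h_i\cdot\log U_i+b_iF_y(i).\]
Since $F_y$ is monic of degree $d$, rejection implies $\hat b_i=b_i$ for at least $N-d$ positions.

Fix $i$, and let $y'$ be an output of $\B$ after the $i$th record is replaced by $(h,0,0)$. Because $a_i$ is uniform, $b_i$ is independent of $h$ and the other records, and hence of $(y',h)$. Conditioning on the auditor's database and applying privacy gives
\[\PP\big(\hat b_i(y,h)=b_i\big)\le\delta+e^\epsilon\,\PP\big(\hat b_i(y',h)=b_i\big)\le\delta+e^\epsilon/p.\]
Averaging over $i$ yields $(1-d/N)\,\PP(\text{REJECT})\le\delta+e^{\lambda/2}2^{-\lambda}$. Since $d/N\le\kappa/8$, part 1 follows.

For part 3, fix $k$ and the attacker's output $(D,D',\phi)$. Put $\delta_0=e^{-\epsilon_0d/2}$, which is negligible. Call everything after the gate the \emph{second stage}. If at most one of $D,D'$ can reach the second stage, then the two outputs are the same post-processing of the gate, and $\viol_{\epsilon_0}\le\delta_0$ by Lemma~\ref{lem:gate}.

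Otherwise both can reach it, with the same header $h$. Let $\sigma$ and $\sigma'$ be the probabilities that $\phi$ returns $1$ on the second-stage outputs for $D$ and $D'$. Let $\omega$ be the probability that the gate returns $h$ on $D$. Using the second stage of $D'$ for both databases would again be a post-processing of the gate, so
\[\viol_{\epsilon_0}\le\delta_0+\omega(\sigma-\sigma').\]
We may assume that $D\ne D'$. Let $i$ be the position where they differ. We bound the contribution of three cases to $\E[\omega(\sigma-\sigma')]$.

\emph{Neither $i$th record supports $h$.} The second stage ignores such records, so $\sigma=\sigma'$.

\emph{Both support $h$.} Then $g^ak^b=g^{a'}k^{b'}$ with $(a,b)\ne(a',b')$. This forces $b\ne b'$ and reveals $\log k=(a-a')/(b'-b)$. So this case has negligible probability.

\emph{Exactly one supports $h$.} Let $J_0$ be the set of non-supporting positions other than $i$. Both databases can pass the gate, so $|J_0|\le d-1$. Put
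\[Q(X)=X^{d-1-|J_0|}\prod_{j\in J_0}(X-j).\]
Algorithm~\ref{alg:pub} uses $F=(X-\beta)Q$, where $\beta=0$ for the database whose $i$th record supports $h$ and $\beta=i$ for the other. Suppose we are given $(u^*,v^*)=(g^\rho,k^\rho g^\beta)$ for one of these two values of $\beta$. Draw a uniform polynomial $R^0$ of degree less than $d$ and set, with $Q_{-1}=0$,
\[u_j=g^{R^0_j}(u^*)^{-Q_j},\qquad v_j=k^{R^0_j}g^{Q_{j-1}}(v^*)^{-Q_j}\qquad(0\le j<d).\]
These are exactly the algorithm's values for $F=(X-\beta)Q$ and $R=R^0-\rho Q$, and this $R$ is uniform of degree less than $d$.

We can also compute every $t_j$ without knowing $\rho$ or $\beta$. For $j\in J_0$ we have $Q(j)=0$, so $t_j=h_j^{R^0(j)}$. For $j\notin J_0$, at least one of the databases contains a supporting pair $(a_j,b_j)$, and we set $t_j=U_j^{a_j}V_j^{b_j}$. This is the algorithm's own formula except when $j=i$ and $\beta=i$. In that case $F(i)=0$, and \eqref{eq:proj} shows that the value equals $h_i^{R(i)}$, as required. We have therefore sampled the second-stage output for the database corresponding to $\beta$.

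Now consider the ElGamal distinguisher that runs the attacker and then runs the gate on $D$. It outputs $0$ unless the present case holds and the gate returns $h$. Otherwise it applies $\phi$ to the simulated output. Its advantage is exactly this case's contribution to $\E[\omega(\sigma-\sigma')]$, which is therefore negligible. Adding the three cases proves part 3.
\end{proof}

\end{document}
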